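# RESPONSE TRANSFER: THE COST OF SELF-IMPROVEMENT BY GRADIENT STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network can train on targets of its own choosing and then restore its original prediction. Under gradient flow, such a preparation only rotates the learning response of a two-layer linear network. We ask whether finite gradient steps can make the network learn faster in every direction, and at what cost, when its predictions and errors stay bounded. For every target response above a fixed level, we determine the minimum number of steps up to constant factors, uniformly in the learning rate. With $n\ge2$ outputs and predictions bounded by $\rho$, raising $n-1$ response eigenvalues to $\mu$ has cost of order $\mu^2$. Raising all $n$ has cost of order $\mu^{2n/(n-1)}\exp(\mu^2/((n-1)\rho^2))$. The weakest response therefore grows only as the square root of the logarithm of the preparation length. This order of growth cannot be exceeded at any width or from any initialization. A third linear layer removes the barrier and makes the cost polynomial in $\mu$.

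## 1 INTRODUCTION

Self-improvement requires a system to change its later learning through operations it can already execute. For a network with a fixed update rule, the available operation is the choice of a training target. Its value depends on which changes it can produce and how long they take.

Consider the controller of a two-joint arm that practises between jobs. It may invent its own exercises, but it must keep the arm inside its workspace and end with its original behavior. The next job is unknown. Making one joint adapt faster at the expense of the other is then a gamble. The controller would prefer to make both adapt faster.

Anonymous (2027, Theorem 19) studies such preparations for a two-layer linear network under gradient flow. From response matrix $D^2$, the attainable responses are exactly $QD^2Q^\top$ with $Q\in SO(n)$. The eigenvalues are fixed, so improvement requires information about the future task. That work leaves a discrete implementation to further analysis.

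The restriction comes from the balancedness invariant (Du et al., 2018), which finite steps do not preserve. Yi & You (2026) show that for linear networks with equal widths of at least two, no nonconstant local conservation law survives small steps. The absence of an invariant does not tell us which distant responses are attainable or what they cost. We show that the invariant is replaced by an inequality, and that this inequality determines the cost.

**Contributions.**

- **The cost of a response (C1).** For two layers, we give matching bounds on the length of a preparation and on the largest response it must pass through. One explicit preparation attains both bounds and reaches its target exactly (Section 3.1).
- **A limit on uniform improvement (C2).** We find the best attainable growth of the weakest response, including its leading constant and second-order term. The same order of growth is an upper bound for every width and initialization (Sections 3.2 and 3.3).
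- **A separation by depth (C3).** A three-layer network can prepare itself to learn every target in one step, at a cost polynomial in the inverse learning rate. Two layers require exponential cost (Section 4).

## 2 PREPARATION BY FINITE STEPS

### 2.1 The protocol

Let $f=WV$, with $W\in\mathbb R^{n\times n}$, $V\in\mathbb R^{n\times p}$, and $n\ge2$. For whitened inputs, a target $T$ gives the loss $\frac12\|f-T\|_F^2$. A gradient step with learning rate $0<\eta\le\frac12$ is

$$W^+=W+EV^\top,\qquad V^+=V+W^\top E,\qquad E=\eta(T-f).\tag{1}$$

The system may choose a new target at each step. A run is *admissible* if every error satisfies $\|T-f\|_F\le1$ and every prediction satisfies $\|f\|_F\le\rho$. Choosing a target thus amounts to choosing $E$ with $\|E\|_F\le\eta$.

To first order, a step changes the prediction through the response operator, or tangent kernel,

$$\mathcal K[E]=WW^\top E+EV^\top V.$$

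A *preparation* is an admissible run from $(D,0)$, with $D\succ0$ diagonal, to a state $(W,0)$. It restores the zero prediction and leaves the *response* $K=WW^\top$. Its *length* $N$ is its number of steps. Its *peak* is the largest value of $\|\mathcal K\|=\|W\|^2+\|V\|^2$ along the run. Unmarked matrix norms are operator norms.

### 2.2 Opposite errors do not cancel

A step with $E$ followed by a step with $-E$ has no first-order effect. Its second-order effect shrinks certain weights. Suppose the network holds a nonzero prediction in one coordinate, the *receiver*, and applies opposite errors in another, the *donor*. The pair shrinks the donor's output weight and the receiver's input weight. Restoring the prediction then enlarges the receiver's output weight.

A pair with $\|E\|_F^2=t$ lowers the logarithm of the donor's response by about $2t$. When the receiver's response $\lambda$ is large, the prediction bound limits its gain to about $2t\rho^2/\lambda$. One unit of the donor's logarithm therefore buys one unit of $\lambda^2/(2\rho^2)$.

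A donor whose response may approach zero has an unlimited logarithm to spend. It can strengthen all other directions. The difficulty is to restore that donor, because the other directions must pay for it and still end strong.

## 3 THE COST OF A RESPONSE IN TWO LAYERS

### 3.1 One quantity determines length and peak

For a symmetric matrix $K\succeq\rho I$, define

$$S(K)=\max\left\{\lambda_{\max}(K),\ \left[\det K\cdot\exp\frac{\lambda_{\min}(K)^2}{2\rho^2}\right]^{1/(n-1)}\right\}.\tag{2}$$

Every such $K$ is exactly attainable. Theorem 1 shows that the minimum length and minimum peak satisfy

$$1+\eta^2N_{\min}(K)\asymp S(K)^2,\qquad \operatorname{peak}_{\min}(K)\asymp S(K).\tag{3}$$

The implied constants depend only on $n$, $\rho$, and $D$. The lower bounds allow arbitrary matrix targets (Appendix A). The matching preparation uses errors in one output coordinate at a time (Appendix B).

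### 3.2 The last direction is exponentially expensive

For large $\mu$, the response $\operatorname{diag}(\mu,\dots,\mu,\rho)$ takes order $\mu^2/\eta^2$ steps. The response $\mu I$ takes

$$N_{\min}(\mu I)\asymp\eta^{-2}\mu^{2n/(n-1)}\exp\frac{\mu^2}{(n-1)\rho^2}.\tag{4}$$

Information about the future task keeps its value under finite steps. Knowing a single direction that the task will not use reduces an exponential cost to a quadratic one.

Let $\mu_N$ be the supremum of $\lambda_{\min}(K)$ over preparations of length at most $N$. As $\eta^2N\to\infty$,

$$\mu_N^2/\rho^2=(n-1)\log(\eta^2N)-n\log\log(\eta^2N)+O(1).\tag{5}$$

Suppose the successor then follows gradient flow for a fixed period $\tau$. Its best attainable worst-case loss over unit targets has order

$$\exp\left(-2\tau\rho\sqrt{(n-1)\log(\eta^2N)}\right).\tag{6}$$

A restriction on the peak imposes a ceiling that no additional time removes. If the response must remain below the usual stability threshold $2/\eta$, the best attainable value $\mu$ of $\lambda_{\min}(K)$ satisfies, as $\eta\to0$,

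$$\mu^2/\rho^2=2(n-1)\log(1/\eta)-n\log\log(1/\eta)+O(1).\tag{7}$$

Appendix B.3 derives these consequences.

### 3.3 Width does not remove the limit

A wider network could store response in both factors. Nevertheless, for any hidden width and any initialization, every admissible run satisfies

$$\lambda_{\min}(\mathcal K_N)\le C\sqrt{\log(2+\eta^2N)}.\tag{8}$$

The constant depends on $n$, $p$, $\rho$, and the norm of the initial imbalance $W_0^\top W_0-V_0V_0^\top$. The run need not restore its prediction (Theorem 6).

## 4 A THIRD LAYER CHANGES THE COST

Now let $f=UWV$, with $U,W\in\mathbb R^{n\times n}$, under the same bounds on errors and predictions. At $V=0$ the response is $K=(UW)(UW)^\top$. A suitable diagonal factorization $D=U_0W_0$ gives the same initial prediction and response as before. Theorem 7 reaches $K=\mu I$ exactly, with

$$N\le C\eta^{-2}\mu^{C_0},\qquad \operatorname{peak}\le C\mu^6,\tag{9}$$

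where $C_0$ is an absolute constant.

The extra layer lets a donor lose its response through its middle weight while retaining a large top weight. Restoring that response then requires only a small middle weight. The other directions can pay for this with a constant factor of their own strength.

The response $K=I/\eta$ has a direct meaning. From such a state, one gradient step toward any target $T$ changes only $V$ and gives $f=\eta KT=T$. The successor learns every linear task exactly in one step. For $D=\operatorname{diag}(1,2)$, the example of Anonymous (2027), and $\rho=1$, two layers need order $\eta^{-6}e^{1/\eta^2}$ steps to reach this state. Three layers need only polynomially many in $1/\eta$.

## 5 DISCUSSION AND CONCLUSION

Finite steps allow a network to improve on all future targets without receiving information about any of them. With two layers, the network must first build an exponentially larger response in some direction. With three layers, polynomial intermediate responses suffice. The two architectures express the same functions and start with the same response. They differ exponentially in how quickly their own update rule can improve that response.

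## AI USE STATEMENT

An AI system produced this paper, including its proofs.

## REPRODUCIBILITY STATEMENT

All results are analytical and are proved in the appendices. They have not been machine-checked or tested numerically.

## A THE NECESSARY COST OF A PREPARATION

### A.1 Statement and normalization

**Theorem 1 (Cost of a response).** *Let $n\ge2$ and $p\ge1$. There are $c,C>0$, depending only on $n,\rho,D$, such that the following hold for every $0<\eta\le\frac12$ and every symmetric $K\succeq\rho I$.*

*(i) Every preparation with response $K$ has $1+\eta^2N\ge cS(K)^2$ and peak at least $cS(K)$.*

*(ii) Some preparation with response $K$ has $\eta^2N\le CS(K)^2$ and peak at most $CS(K)$.*

Dividing both factors by $\sqrt\rho$ preserves the update with the same $E$. It replaces $(K,\rho)$ by $(K/\rho,1)$ and changes $S$ by a bounded factor. We therefore take $\rho=1$ in Appendices A–C.

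### A.2 The imbalance under one step

Write $\Delta=W^\top W-VV^\top$ and $s=\|E\|_F^2\le\frac14$. Expanding Equation 1 gives the known identity

$$\Delta^+=\Delta+VE^\top EV^\top-W^\top EE^\top W.\tag{10}$$

In particular, $\Delta^+\preceq\Delta+VV^\top=W^\top W$. At the end of a preparation, $\Delta$ has the same spectrum as $K$.

**Lemma 2 (Consequences of a bounded prediction).** *Let $\|WV\|_F\le1$, with any hidden width.*

*(a) Let $q$ be a unit eigenvector of $\Delta$ with eigenvalue $\lambda$, and let $x=|V^\top q|^2$. Then $x(\lambda+x)\le1$ and $|Wq|^2\le\max(\lambda,0)+1$.*

*(b) $\|\Delta^+\|_F^2\le\|\Delta\|_F^2+4s$.*

*Proof.* (a) We have $|Wq|^2=\lambda+x$ and

$$\sqrt{x(\lambda+x)}\ge(Wq)^\top(WV)(V^\top q)=\lambda x+|VV^\top q|^2\ge x(\lambda+x).$$

Thus $x(\lambda+x)\le1$. Either $x\le1$ or $\lambda+x\le1$, which gives the second claim.

(b) Put $G=VE^\top EV^\top$ and $H=W^\top EE^\top W$. Then

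$$\langle\Delta,G\rangle=\|WVE^\top\|_F^2-\|V^\top VE^\top\|_F^2,\qquad \|G\|_F^2\le(\operatorname{tr}G)^2\le s\|V^\top VE^\top\|_F^2.$$

Hence $2\langle\Delta,G\rangle+\|G\|_F^2\le2s$. The symmetry $(W,V,E)\mapsto(V^\top,W^\top,E^\top)$ gives $-2\langle\Delta,H\rangle+\|H\|_F^2\le2s$. Expand $\|\Delta+G-H\|_F^2$ and use $\langle G,H\rangle\ge0$. □

### A.3 The inequality that replaces the invariant

For square $W$ and $\Delta\succ0$, define

$$\Phi(\Delta)=\log\det\Delta+g(\lambda_{\min}(\Delta)),\qquad g(\lambda)=\tfrac12(\lambda^2+\lambda^{-2}).$$

**Lemma 3 (Monotonicity).** *If an admissible step has $\Delta\succeq2\sqrt n\,I$ and $\Delta^+\succeq2\sqrt n\,I$, then $\Phi(\Delta^+)\le\Phi(\Delta)$.*

*Proof.* Let $q_i$ be orthonormal eigenvectors of $\Delta$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n=\lambda$. Put $x_i=|V^\top q_i|^2$ and $x=x_n$. The prediction bound gives

$$1\ge\|WV\|_F^2=\sum_i\lambda_ix_i+\|VV^\top\|_F^2\ge\sum_i\lambda_ix_i+x^2.$$

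Therefore $\sum_ix_i/\lambda_i\le(1-x^2)/\lambda^2$. Since $W$ is square and $W^\top W\succeq\Delta\succ0$, we also have $W\Delta^{-1}W^\top\succeq I$. Equation 10 now yields

$$\operatorname{tr}\big(\Delta^{-1}(\Delta^+-\Delta)\big)\le s\sum_i\frac{x_i}{\lambda_i}-s\le-s\gamma,\qquad \gamma=1-\frac{1-x^2}{\lambda^2}\ge\frac78.$$

Apply the arithmetic–geometric mean inequality to the positive eigenvalues of $\Delta^{-1}\Delta^+$:

$$\log\det\Delta^+-\log\det\Delta\le n\log(1-s\gamma/n)\le-s\gamma-\frac{s^2}{4n}.\tag{11}$$

Testing Equation 10 on $q_n$ gives $\lambda_{\min}(\Delta^+)\le\lambda+sx$. On $[2,\infty)$, the function $g$ is increasing and $g''\le2$. Also $x^2\le\lambda^{-2}\le1/(4n)$. Thus

$$g(\lambda_{\min}(\Delta^+))-g(\lambda)\le sx(\lambda-\lambda^{-3})+\frac{s^2}{4n}.\tag{12}$$

It remains to show that $x(\lambda-\lambda^{-3})\le\gamma$. Set $y=\lambda x\in[0,1]$, $\omega=\lambda^{-2}$, and $m=1-y-\omega y^2$. Lemma 2(a) gives $m\ge0$, and $1-y-\omega y\le m$. Consequently,

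$$\gamma-x(\lambda-\lambda^{-3})=m-\omega(1+y)(1-y-\omega y)\ge m\big(1-\omega(1+y)\big)\ge0.$$

Adding Equations 11 and 12 completes the proof. □

### A.4 Proof of Theorem 1(i)

We first find an index $k$ with $\lambda_{\max}(\Delta_k)\ge cS(K)$. Let $\lambda_*=\max\{2\sqrt n,\lambda_{\min}(D^2)+1\}$. If $\lambda_{\min}(K)<\lambda_*$, then $S(K)\le C\lambda_{\max}(K)$, and $k=N$ works.

Otherwise let $k\ge1$ be the first index from which $\lambda_{\min}(\Delta)$ stays at least $\lambda_*$. Since $\Delta_k\preceq W_{k-1}^\top W_{k-1}$, Lemma 2(a) gives $\lambda_{\min}(\Delta_k)\le\lambda_*+1$. Lemma 3 then gives

$$\det K\cdot e^{\lambda_{\min}(K)^2/2}\le e^{\Phi(\Delta_N)}\le e^{\Phi(\Delta_k)}\le C\lambda_{\max}(\Delta_k)^{n-1}.$$

This index works if the second term of Equation 2 is the larger. If the first is larger, use $k=N$.

The peak is at least $\|W_k\|^2\ge\lambda_{\max}(\Delta_k)$. Lemma 2(b) gives $\lambda_{\max}(\Delta_k)^2\le\|D^2\|_F^2+4\eta^2N$. These are the two required bounds. □

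## B A PREPARATION ATTAINING THE COST

### B.1 Exact elementary operations

We use only the first columns of $V$ and $E$, and identify these matrices with vectors. Consider a state with $W=\operatorname{diag}(w_1,\dots,w_n)\succ0$ and $V=ue_i$. Write $w=w_i$ and $r=wu$, and assume $0\le u<w$ and $r\le1$. In particular, $u^2\le1$.

An *aligned step* $E=\epsilon e_i$ changes only $w$ and $u$:

$$w^+\pm u^+=(1\pm\epsilon)(w\pm u),\qquad r^+=r+\epsilon(w^2+u^2)+\epsilon^2r.\tag{13}$$

A *pair of size $t\le\eta^2$ on $j\ne i$* consists of $E=\sqrt t\,e_j$ followed by $E=-\sqrt t\,e_j$. The intermediate state is $(W+\sqrt t\,ue_je_i^\top,\ ue_i+\sqrt t\,w_je_j)$, whose prediction has squared norm

$$r^2+t(u^2+w_j^2)^2.\tag{14}$$

The second step cancels the off-diagonal entry. The net effect is exactly to multiply $u$ and $w_j$ by $1-t$. When $u=0$, any $j$ is allowed.

Set $F(w)=w^4/4+\log w$.

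**Lemma 4 (Elementary operations).** *The following operations are admissible.*

*(a) Loading. From $(w,u)=(w_0,0)$, any $r\in(0,1]$ is reached in $O(\eta^{-1}\log(2+1/w_0))$ steps, with $w^2\le w_0^2+1$.*

*(b) Unloading. If $w^4\ge5$, then $u=0$ is reached in $O(1/\eta)$ steps. The value of $w^4$ decreases, by at most $4$ in total.*

*(c) Shrinking. If $u=0$ and $w_j^2\le M$, where $M\ge1$, then $w_j^2$ can be lowered to any $\ell>0$ in $O(\eta^{-2}M^2/\min(1,\ell))$ steps.*

*(d) Restoring. If $r\ge3/5$, $0\le\delta\le\eta$, and $r+\delta\le1$, one step raises $r$ by $\delta$ and $F(w)$ by at least $r\delta-\delta^2/4$. In particular, $F(w)-r^2/2$ falls by at most $\delta^2$.*

*Proof.* (a) After $k$ aligned steps with $\epsilon=\eta$, we have $4r=w_0^2[(1+\eta)^{2k}-(1-\eta)^{2k}]$. Shorten the last step to reach the required value. The difference $w^2-u^2$ never increases.

(b) Use $\epsilon=-\min(\eta,u/w)$, which decreases $w$ and $r$. Initially $\lambda=w^2-u^2\ge w^2-w^{-2}\ge1$, and $\theta=\operatorname{artanh}(u/w)$ satisfies $\theta\le\frac12\sinh2\theta=r/\lambda\le1/\lambda$. Each step subtracts $\operatorname{artanh}|\epsilon|\ge|\epsilon|$ from $\theta$ and multiplies $w^2-u^2$ by $1-\epsilon^2$. Hence $\sum|\epsilon|\le1/\lambda$, which bounds the number of steps. The final $w^2$ is at least $\lambda-1/\lambda$. Its square is at least $\lambda^2-2$, hence at least the initial $w^4$ minus $4$.

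(c) Use pairs of size $t=\eta^2/(M\max(1,w_j^2))$, shortening the last. Equation 14 is at most $1$. Each full pair lowers $w_j^2$ by at least $\eta^2\min(1,\ell)/M$.

(d) Solve Equation 13 for $\epsilon\ge0$. Then $\epsilon\le\delta/(2r)\le\eta$. Since $w^4\ge r^2>1/3$, the function $F$ is convex on $[w,\infty)$. Using $u\le1/w$,

$$F(w+\epsilon u)-F(w)\ge r\epsilon(w^2+w^{-2})\ge r\epsilon(w^2+u^2)=r\delta-r^2\epsilon^2\ge r\delta-\delta^2/4.\qquad\square$$

### B.2 Proof of Theorem 1(ii)

Shrink all $w_j^2$ to $\min(1,\lambda_{\min}(D^2))$, using $O(\eta^{-2})$ steps. The matrix $W$ is now scalar. Equation 1 is equivariant under a common orthogonal change of output and hidden coordinates. We may therefore assume that $K=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$, with $\kappa_1\ge\dots\ge\kappa_n\ge1$. Put $\Lambda=2e^{10}S(K)$.

**Stage 1: strengthen $n-1$ directions.** For each $i<n$ in turn, load coordinate $i$ to $r=3/4$. Repeatedly apply a pair of size $t=\eta^2/16$ on coordinate $n$, and restore $r$ to $3/4$. Since $w_n\le1$, Equation 14 is at most $9/16+4t<1$.

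By Lemma 4(d), each repetition raises $F(w_i)$ by at least $\frac9{16}t(1-t)-\frac9{64}t^2\ge t/2$. After loading, $F(w_i)>-1$. Thus $w_i^4\ge\Lambda^2+4$ after $O(\Lambda^2/\eta^2)$ repetitions. Stop at the first such time. An aligned step at most doubles $w_i$, so $w_i^2\le8\Lambda$. Unload, and shrink $w_i^2$ to exactly $\Lambda$.

This stage takes $O(\Lambda^2/\eta^2)$ steps and leaves $e^{-C\Lambda^2}\le w_n\le1$.

**Stage 2: restore the last direction.** Put $h=\eta^2/(16\Lambda)$. Load coordinate $n$ to $r=1-4h\Lambda$, using $O(\Lambda^2/\eta)$ steps. Then proceed in rounds.

At the start of a round, call $j<n$ active if $w_j^2\ge2\kappa_j$. By induction, all active coordinates share one value $w_j^2=\ell\in[2,\Lambda]$. For each active $j$, raise $r$ to $1-4h\ell$ and apply a pair of size $t=h/\ell$ on $j$.

Equation 14 is at most $r^2+4h\ell\le1$. Each round lowers $\ell$ by an amount in $[h,2h]$. There are therefore at most $\Lambda/h$ rounds, and $w_j^2\ge\kappa_j$ throughout. Each restoring step starts from $r\ge3/5$ and has $0\le\delta\le h+8h^2\le2h$, so Lemma 4(d) applies.

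Consider

$$\Psi=F(w_n)-\frac{r^2}2+\sum_{j<n}\log w_j.$$

A restoring step lowers $\Psi$ by at most $4h^2$. Since $1-r^2\le8h\ell$ before a pair, the pair changes $\Psi$ by

$$r^2(t-t^2/2)+\log(1-t)\ge-(1-r^2)t-\tfrac32t^2\ge-10h^2.$$

The total loss is at most $14nh\Lambda\le n$. After loading, $F(w_n)-r^2/2\ge-1$. If the rounds continue until no coordinate is active, Equation 2 gives

$$2F(w_n)\ge\sum_{j<n}\log\frac{\Lambda}{2\kappa_j}-2n-2\ge\frac{\kappa_n^2}2+\log\kappa_n+8n-12.$$

Here $8n-12\ge4$. If $w_n^4<\kappa_n^2+4$, however, then $2F(w_n)<\kappa_n^2/2+\log\kappa_n+2+\frac12\log5$. Thus $w_n^4$ reaches $\kappa_n^2+4$ during this stage. Stop at the first such time, when $w_n^2\le9\kappa_n$, and unload.

**Stage 3: reach the target exactly.** We now have $V=0$ and $\kappa_j\le w_j^2\le\Lambda$ for every $j$. Shrink each $w_j^2$ to $\kappa_j$.

Each stage takes $O(\Lambda^2/\eta^2)$ steps. All weights, including those inside pairs, are $O(\sqrt\Lambda)$. The peak is therefore $O(\Lambda)$. □

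### B.3 Consequences for later learning

**Corollary 5 (Uniform improvement).** *Equations 4–7 hold. The constants in Equation 6 may also depend on $\tau$.*

*Proof.* Equation 4 is Theorem 1 at $K=\mu I$. Among responses with $\lambda_{\min}(K)=\mu\ge1$, the matrix $\mu I$ minimizes $S$. It satisfies

$$2(n-1)\log S(\mu I)=\mu^2+n\log\mu^2.$$

By Theorem 1, the optimal $\mu$ has $S(\mu I)^2\asymp\eta^2N$ under a length constraint, and $S(\mu I)\asymp1/\eta$ under the peak constraint. Inverting gives Equations 5 and 7.

Let a successor have $\lambda_{\min}(K)=\lambda$. Gradient flow preserves $\Delta$, so $WW^\top\succeq\lambda I$ at all times. Every unit target then has loss at most $\frac12e^{-2\lambda\tau}$. For a rank-one unit target along a weakest eigenvector, the dynamics reduce to

$$\dot r=\sqrt{\lambda^2+4r^2}\,(1-r),\qquad r(0)=0.$$

Its loss is at least $\frac12e^{-2(\lambda+2)\tau}$. Equation 5 gives $\mu_N=\sqrt{(n-1)\log(\eta^2N)}+o(1)$, and Equation 6 follows. □

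## C ARBITRARY WIDTH AND INITIALIZATION

**Theorem 6 (A width-independent limit).** *Let $W\in\mathbb R^{n\times m}$ and $V\in\mathbb R^{m\times p}$, with $n,m,p\ge1$. Every admissible run satisfies Equation 8, with $C$ depending only on $n,p,\rho$, and $\|\Delta_0\|_F$.*

*Proof.* We have $\lambda_{\min}(\mathcal K)=\lambda_{\min}(WW^\top)+\lambda_{\min}(V^\top V)$. By the transposition symmetry, it suffices to bound the first term. Put

$$Z=\begin{pmatrix}W\\V^\top\end{pmatrix},\qquad B=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I_n&0\\0&-I_p\end{pmatrix}.$$

Then $Z^+=(I+B)Z$ and $\Delta=Z^\top JZ$. The row space of $Z$ is fixed. After rotating hidden coordinates and adding or deleting zero units, we may take $m=n+p$.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Delta$, with orthonormal eigenvectors $q_i$. The min–max principle, $\Delta^+\preceq W^\top W$, and Lemma 2(a) give

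$$\lambda_n^+\le\lambda_{\min}(WW^\top)\le\sum_{i\ge n}|Wq_i|^2\le(p+1)\big(\max(\lambda_n,0)+1\big).\tag{15}$$

We claim that

$$\widetilde\Phi=\sum_{i\le n}\log\lambda_i+\frac{\lambda_n^2}{12n}$$

does not increase in a step with $\lambda_n,\lambda_n^+\ge4n$.

Let $Q=(q_1,\dots,q_n)$, $L=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and $Y=JZQL^{-1/2}$. Write $Y_1,Y_2$ for the upper and lower blocks of $Y$. Since $Y^\top JY=I$, the square matrix $Y_1$ satisfies $Y_1Y_1^\top\succeq I$. Lemma 2(a) gives $\|Y_2\|_F^2\le n/\lambda_n^2$.

Set $X=(I+B)^{-1}Y$ and $\Gamma=X^\top JX$. Since $BJ=-JB$,

$$\Gamma=Y_1^\top(I-EE^\top)^{-1}Y_1-Y_2^\top(I-E^\top E)^{-1}Y_2\succeq(1-\theta)I+Y_1^\top EE^\top Y_1,$$

where $\theta=2ns/\lambda_n^2\le s/(8n)$. In particular, $\Gamma\succ0$ and

$$\log\det\Gamma\ge n\log(1-\theta)+\log(1+s)\ge s/2.$$

The form $J$ has exactly $n$ positive directions, so it is negative on the $J$-orthogonal complement of the range of $X$. For any vector $v$, write $Jv=Xa+v'$ with $X^\top Jv'=0$. Then $X^\top v=\Gamma a$ and $v^\top Jv\le a^\top\Gamma a$. This proves $J\preceq X\Gamma^{-1}X^\top$. Since $(Z^+)^\top X=QL^{1/2}$,

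$$\Delta^+\preceq QL^{1/2}\Gamma^{-1}L^{1/2}Q^\top.$$

Comparing eigenvalues shows that $\sum_{i\le n}\log\lambda_i$ falls by at least $s/2$. It also gives $\lambda_n^+\le\lambda_n/(1-\theta)$, so $\lambda_n^2$ rises by at most $3\theta\lambda_n^2=6ns$. The claim follows.

Suppose $\lambda_n\ge4n$ at time $N$, and let $k$ begin the final interval on which this holds. At time $k$, we have $\lambda_n\le C$, by Equation 15 or by the initial condition. Lemma 2(b) bounds every eigenvalue at that time by $C\sqrt{1+\eta^2N}$. Thus $\widetilde\Phi_N\le\widetilde\Phi_k\le C\log(2+\eta^2N)$. In all cases $\lambda_n\le C\sqrt{\log(2+\eta^2N)}$ at time $N$, and Equation 15 completes the proof. □

## D POLYNOMIAL PREPARATION WITH THREE LAYERS

### D.1 Statement and conventions

For $f=UWV$, a gradient step is

$$U^+=U+E(WV)^\top,\qquad W^+=W+U^\top EV^\top,\qquad V^+=V+(UW)^\top E.\tag{16}$$

The response operator is $\mathcal K[E]=E(WV)^\top WV+UU^\top EV^\top V+UW(UW)^\top E$. Admissibility, preparations, and peaks are defined as before.

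**Theorem 7 (Polynomial self-improvement).** *Let $n\ge2$ and $V_0=0$. Let $U_0,W_0$ be positive diagonal matrices with $(U_0)_{11}<(W_0)_{11}$. For every $\mu\ge1$ and $0<\eta\le\frac12$, some preparation has response exactly $\mu I$ and satisfies Equation 9. The exponent $C_0$ is absolute, and $C$ depends only on $n,\rho,U_0,W_0$.*

Every positive diagonal $D$ has a factorization $U_0W_0$ of this kind.

Put $A=C_1\mu^3$ and $h=\eta^2A^{-C_2}$. The constant $C_2$ is large and absolute. The constant $C_1$ is large in terms of the fixed data. We write $O_*(x)$ for a quantity bounded by $A^{C'}x$, where $C'$ is absolute and independent of $C_2$.

We again use only the first columns of $V$ and $E$. A *diagonal state* has $U=\operatorname{diag}(a_l)$, $W=\operatorname{diag}(b_l)$, and $V=ue_i$, with $0<a_l,b_l\le A$ and $0\le u\le1$. Write $\alpha_l=a_l^2$, $\beta_l=b_l^2$, and $z=u^2$. Its prediction has squared norm $\alpha_i\beta_iz$. An aligned step $E=\epsilon e_i$ acts by

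$$(a_i,b_i,u)\mapsto(a_i+\epsilon b_iu,\ b_i+\epsilon a_iu,\ u+\epsilon a_ib_i).\tag{17}$$

### D.2 An exact return to diagonal form

With three layers, an opposite pair leaves an off-diagonal entry. We use five steps and the Borsuk–Ulam theorem instead: every continuous odd map from a sphere centered at zero in $\mathbb R^5$ to $\mathbb R^4$ has a zero (Matoušek, 2003).

**Lemma 8 (Transfer cycle).** *Consider a diagonal state with $u>0$ and $\alpha_i,\beta_i\ge A^{-4}$, and let $j\ne i$. There are six steps with $\|E\|_F\le\eta$ that return $U,W$ to exactly diagonal form and restore $V$. They change the prediction by $O_*(\sqrt h)$ throughout. Up to errors $O_*(h^2)$, their increments are*

$$\alpha_i:\ hz(\alpha_j+\beta_i),\qquad \beta_i:\ hz\alpha_j,\qquad \log\alpha_j:\ -h(\beta_j+z),\qquad \log\beta_j:\ -h\alpha_j.\tag{18}$$

*All other coordinates are unchanged.*

*Proof.* Apply $E=\epsilon_ke_j$ for $k=1,\dots,5$, with $\sum_k\epsilon_k^2=h$. Only eight entries can change. Write them as

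$$\begin{aligned}
U_{ji}&=b_iu\,\xi_1,& W_{ij}&=b_iua_jb_j\,\xi_2,& W_{ji}&=a_ju\,\xi_3,& V_j&=a_jb_j\,\xi_4,\\
U_{jj}&=a_j\zeta_1,& W_{ii}&=b_i\zeta_2,& W_{jj}&=b_j\zeta_3,& V_i&=u\zeta_4,
\end{aligned}$$

with prefactors fixed at their initial values. Initially every $\xi_l=0$ and every $\zeta_l=1$. Equation 16 becomes

$$\begin{aligned}
\xi_1^+&=\xi_1+\epsilon(\zeta_2\zeta_4+\alpha_j\beta_j\xi_2\xi_4),&\zeta_1^+&=\zeta_1+\epsilon(z\xi_3\zeta_4+\beta_j\zeta_3\xi_4),\\
\xi_2^+&=\xi_2+\epsilon\xi_1\xi_4,&\zeta_2^+&=\zeta_2+\epsilon z\xi_1\zeta_4,\\
\xi_3^+&=\xi_3+\epsilon\zeta_1\zeta_4,&\zeta_3^+&=\zeta_3+\epsilon\alpha_j\zeta_1\xi_4,\\
\xi_4^+&=\xi_4+\epsilon(\zeta_1\zeta_3+\beta_iz\xi_1\xi_2),&\zeta_4^+&=\zeta_4+\epsilon(\beta_i\xi_1\zeta_2+\alpha_j\zeta_1\xi_3).
\end{aligned}$$

By induction, $\xi$ is an odd polynomial and $\zeta$ an even polynomial in $(\epsilon_1,\dots,\epsilon_5)$. Their degrees are bounded and their coefficients are $O_*(1)$. The Borsuk–Ulam theorem supplies a choice for which the final $\xi$ vanishes.

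Let $\sigma_k=\epsilon_1+\dots+\epsilon_k$. After step $k$, each of $\xi_1,\xi_3,\xi_4$ equals $\sigma_k+O_*(h^{3/2})$. Hence $\sigma_5=O_*(h^{3/2})$ and

$$\sum_k\epsilon_k\sigma_{k-1}=\tfrac12(\sigma_5^2-h)=-\tfrac h2+O_*(h^3).$$

Substitution gives

$$\zeta=(1,1,1,1)-\tfrac h2\,(z+\beta_j,\ z,\ \alpha_j,\ \beta_i+\alpha_j)+O_*(h^2).$$

Use a sixth, aligned step to restore $u$. The lower bounds on $\alpha_i,\beta_i$ give $\epsilon=O_*(h)$, so $|\epsilon|\le\eta$ for large $C_2$. By Equation 17, this step adds the same amount to $a_i^2$, $b_i^2$, and $u^2$, up to $O_*(h^2)$. That amount is $hz(\beta_i+\alpha_j)+O_*(h^2)$, which proves Equation 18. Every entry moves by $O_*(\sqrt h)$, and so does the prediction. □

**Lemma 9 (Loading and unloading).** *Consider a diagonal state with $\alpha_i,\beta_i\le A^2/2$.*

*(a) If $u=0$, $\max(\alpha_i,\beta_i)\ge A^{-4}$, and $\min(\alpha_i,\beta_i)\ge e^{-A^5}$, then aligned steps reach any $u\in(0,1]$.*

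*(b) If $\alpha_i-u^2\ge A^{-4}$ and $\beta_i-u^2\ge A^{-4}$, then aligned steps reach $u=0$.*

*Each operation takes $O_*(1/h)$ steps and changes the prediction monotonically. It multiplies each of $\alpha_i-u^2$ and $\beta_i-u^2$ by $1-O_*(h)$.*

*Proof.* Use $\epsilon=h$ in (a) and $\epsilon=-h$ in (b), shortening the last step. All three weights move monotonically. Equation 17 multiplies $a_i\pm u$ by $1\pm\epsilon b_i$, and $b_i\pm u$ by $1\pm\epsilon a_i$. Each difference of squares is therefore multiplied by a factor in $[1-h^2A^2,1]$ per step. In particular, the weights stay below $A$.

In (a), assume by symmetry that initially $b_i\ge a_i$. After $k$ full steps, $2u\ge e^{-A^5}[(1+hA^{-2})^k-1]$. Thus $O(A^7/h)$ steps suffice.

In (b), each full step lowers $u$ by at least $hA^{-4}/2$ while both differences retain half their initial values. They do so for the required $2A^4/h+1$ steps when $C_2$ is large. □

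### D.3 Proof of Theorem 7

Each of Stages 1–3 loads a receiver $i$ to a value $z$, repeats Lemma 8 with a donor $j$, and unloads. Assign duration $h$ to each cycle. Equation 18 has three consequences, up to accumulated error:

- The receiver's $\alpha_i,\beta_i$ do not decrease.
- The donor's $\log\alpha_j,\log\beta_j$ do not increase.
- The quantity $\beta_i+\alpha_j-\beta_j$ is constant.

Choose $C_2$ so that these errors, accumulated over duration $A^4$, and the errors of Lemma 9 are below $A^{-10}$. Each estimate below is derived up to the first time that the duration exceeds $A^4$ or a hypothesis of Lemma 8 fails. The estimates show that neither event occurs when $C_1$ is large. Ordinary $O$ and $\Theta$ constants depend only on $n,U_0,W_0$.

**Stage 1: build one large top weight.** Take $(i,j)=(n,1)$ and $z=A^{-2}$. Stop when $\alpha_n\ge2nA$.

The quantity $\beta_n+\alpha_1-\beta_1$ is constant and $\beta_n$ does not decrease. Thus $\beta_1-\alpha_1$ stays above a positive constant. Since $\beta_1$ does not increase, the same conserved quantity bounds $\beta_n$ above. Hence $\beta_1,\beta_n=\Theta(1)$.

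The value $\alpha_n$ grows at rate at least $z\beta_n$, so the stage has duration $O(A^3)$. At its end, $e^{-O(A^3)}\le\alpha_1\le O(1)$. Between cycles, the squared prediction is $O(1/A)$.

**Stage 2: strengthen the other directions.** For $i=1,\dots,n-1$ in turn, take $j=n$ and $z=A^{-3}$. Stop when $\beta_i\ge A$. The bounds from Stage 1 permit loading coordinate $1$. The other receivers still have their initial weights.

Each transfer lowers $\alpha_n-\beta_n$ by at most $A+1$. Therefore $A\le\alpha_n\le3nA$ throughout. The value $\beta_i$ grows at rate $\Theta(A^{-2})$, so each transfer has duration $\Theta(A^3)$. Before stopping, $\beta_i\le\alpha_n$, so $\alpha_i$ gains between one and two times as much as $\beta_i$. After unloading,

$$\alpha_i,\beta_i\in[A/2,3A]\quad(i<n),\qquad \alpha_n=\Theta(A),\qquad \beta_n=e^{-\Theta(A^4)}.$$

Between cycles, the squared prediction is again $O(1/A)$.

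**Stage 3: restore the middle weight of the donor.** Take $(i,j)=(n,1)$ and $z=A^{-2/3}$. Lemma 9(a) applies, and after loading $z\le\beta_n\le2z$. Run $\lceil1/(Ah)\rceil$ cycles.

The duration is $\Theta(1/A)$. The logarithms of $\alpha_1,\beta_1$ fall at rate $O(A)$, so both values remain $\Theta(A)$. Hence $\beta_n$ gains $\Theta(z)$, while $\alpha_n$ remains $\Theta(A)$. Between cycles, the squared prediction is $O(Az^2)=O(A^{-1/3})$. Lemma 9(b) applies, and after unloading

$$\alpha_n\beta_n=\Theta(A^{1/3}),\qquad \alpha_i\beta_i=\Theta(A^2)\quad(i<n).$$

For large $C_1$, all these responses exceed $\mu$.

**Stage 4: reach $\mu I$ exactly.** At $V=0$, the pair $\pm\sqrt t\,e_j$ multiplies $a_j$ by $1-t\beta_j$ and $b_j$ by $1-t\alpha_j$, and restores $V=0$. Its intermediate prediction has norm $\sqrt t\,\alpha_j\beta_j$. While $\alpha_j\beta_j\ge1$, the choice $t=h$ multiplies this product by at most $1-h$. Thus $O(h^{-1}\log A)$ pairs, with the last shortened, bring it to exactly $\mu$. Do this for every $j$.

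Every prediction has norm $O(A^{-1/6})+O_*(\sqrt h)$, which is at most $\rho$ for large $C_2$ and $C_1$. Every step has $\|E\|_F\le\eta$. The total length is $O_*(1/h)\le C\eta^{-2}\mu^{C_0}$. All weights are $O(\sqrt A)$, so the peak is $O(A^2)\le C\mu^6$. □

## E SCOPE AND RELATION TO THE LEARNING LITERATURE

### E.1 Finite steps and attainable states

The preparation protocol and its gradient-flow orbit are due to Anonymous (2027). Parameter teleportation also changes learning while preserving the loss, but writes the new weights directly (Zhao et al., 2024). Sequential machine teaching treats examples or labels as controls that drive a learner to a desired model (Lessard et al., 2018; Liu et al., 2021). Here the predictor must be restored, and the controlled object is its response.

Yi & You (2026) is the closest work on discrete attainability. They classify local conservation laws and obtain open sets of endpoints from generic starts. They also give a decreasing volume for rank-one steps when the stacked weights have full rank in a sufficiently wide layer. That volume vanishes in our square setting. Equation 10 and the stacked update in Appendix C appear in their work and are not new. Our additions are the monotone quantities $\Phi$ and $\widetilde\Phi$, the matching global cost bounds, and the separation by depth.

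### E.2 Second-order effects of training

Finite steps can reduce imbalance under a fixed target (Wang et al., 2022; Hofmann, 2026). Their second-order effect can be read as a penalty on the gradient norm (Barrett & Dherin, 2021). Gradient noise moves parameters along symmetry directions (Ziyin et al., 2024), and anisotropic label noise can select arbitrarily sharp solutions (Xu et al., 2026). Our opposite pair is a deterministic use of this known mechanism. Those works describe what particular training processes select. Theorems 1(i) and 6 constrain every admissible choice of targets and concern the weakest response as well as the strongest.

### E.3 Analytical scope

The results concern linear networks, whitened inputs, plain gradient steps, and exact arithmetic. Both constructions pass through very small weights, and we make no claim about rounding error. The output dimension is fixed in the asymptotic statements. The lower bounds use the bound on predictions as well as the bound on errors. Theorem 7 proves polynomial cost from the stated initializations, but does not identify the optimal exponent.
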